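# Sampling With Replacement is Sometimes Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ smooth convex losses share a minimizer and have condition number $\kappa$, stochastic gradient descent with replacement reaches error $\exp(-\Omega(Kn/\kappa))$ in $K$ epochs. Random reshuffling is known to be slower on some tasks, but those examples leave open whether a better algorithm could do without replacement. We show that in general no first-order algorithm can. For $n\ge\kappa$ and $\kappa$ above an absolute constant, the best error that a randomized first-order method can guarantee in $K$ without-replacement passes, in any order, is $\exp(-\Theta(K(\log(1+n/\kappa)+n/\kappa^2)))$. In particular, there are problems of polynomial dimension on which every such method needs $\Omega(\sqrt n/\log n)$ passes to match one with-replacement epoch. We also show that the gap closes once $n$ exceeds $\kappa^2$ by a factor logarithmic in the problem size.

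## 1 Introduction

Most training procedures visit their data in epochs, using each example once before any is used again. This is widely assumed to cost nothing relative to drawing examples independently. Recht and Ré [18] conjectured a matrix inequality that would have justified the assumption for least squares. Lai and Lim [12] and De Sa [6] refuted it. De Sa also built a noiseless task on which stochastic gradient descent (SGD) is asymptotically faster with replacement than with random reshuffling.

On that task, one particular run of steps sends the error to zero. Reshuffling can never draw this run, because it returns to the same examples too soon. But the task is a three-dimensional quadratic, which another algorithm would solve exactly in a few epochs. So it does not tell us whether the fault lies with the SGD update or with the epochs themselves. To separate the two, we fix a class of problems and let the algorithm be arbitrary.

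**Definition 1.** Functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ form a *noiseless $(n,\kappa)$-problem* if the following hold.

- **(Smooth convex losses.)** Each $f_i$ is convex and has a $1$-Lipschitz gradient.
- **(Strongly convex average.)** $F=\frac1n\sum_i f_i$ is $(1/\kappa)$-strongly convex.
- **(Common minimizer.)** One point $w^*$ minimizes every $f_i$. We scale so that $\|w^*\|=1$.

**Definition 2.** A *$K$-pass method* works in at most $K$ passes and then outputs a point $\hat w$. During a pass, it repeatedly picks a point $w\in\mathbb R^d$ and an index $i$ not yet used in that pass, and receives $f_i(w)$ and $\nabla f_i(w)$. It may end a pass at any time. Its choices may depend arbitrarily on earlier answers and on its own randomness.

This covers reshuffled, cyclic and adaptively chosen orders. It allows momentum, preconditioning, stored gradients, and unlimited memory and computation.

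The baseline is SGD with replacement, started at $0$ with step size $1$. After $Kn$ steps it satisfies the classical bound (see [15], or Appendix E)

$$\mathbf E\|\hat w-w^*\|^2\le \exp(-Kn/\kappa). \tag{1}$$

**Question 1.** *Does some $K$-pass method achieve (1), up to a constant in the exponent, on every noiseless problem?*

The answer is no. Define

$$\rho(n,\kappa)=\log\Big(1+\frac n\kappa\Big)+\frac n{\kappa^2}.$$

**Theorem 1** (Lower Bound for All Methods)**.** *There is an absolute constant $C$ with the following property. For all $n\ge\kappa\ge C$ and $K\ge1$, there is a distribution over noiseless $(n,\kappa)$-problems in dimension*

$$d\le K^2\,(2n/\kappa)^{C(1+n/\kappa^2)}$$

*on which every $K$-pass method has, with probability at least $0.99$,*

$$\|\hat w-w^*\|\ge\exp\big(-CK\rho(n,\kappa)\big).$$

The problem is drawn before the method chooses any of its orders. For $n\le\kappa^2$ the dimension is polynomial, and a pass reduces the error by only a polynomial factor in $n/\kappa$, whereas (1) gives an exponential one. At $n=\kappa^2$, matching one with-replacement epoch takes $\Omega(\sqrt n/\log n)$ passes. For $n\ge\kappa^2\log\kappa$ it takes $\Omega(\kappa)$ passes.

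The remaining sections prove this theorem and determine its limits.

- In Section 2, we construct a problem that no method can solve accurately in one pass.
- In Section 3, we chain copies of it together to obtain Theorem 1.
- In Section 4, we show that Theorem 1 is tight, and that plain random reshuffling attains it.
- In Section 5, we show that the rate (1) can be recovered without replacement when $n\gtrsim\kappa^2\log(\kappa Kd)$. So in polynomial dimension, the answer to Question 1 changes at $n\approx\kappa^2$, up to a logarithm.

### 1.1 Notation

Norms are Euclidean for vectors and spectral for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $[n]=\{1,\dots,n\}$ and $S+j=S\cup\{j\}$. The letter $C$ denotes absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants. The letter $c$ denotes one sufficiently small absolute constant. We fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

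### 1.2 Related Work

Since the counterexamples of [6, 12], the matrix inequality for expected iterates has been recovered for small step sizes [13, 16]. Lower bounds for shuffled SGD on smooth problems [4, 17, 19] concern the SGD iteration and are driven by gradient noise at the optimum. Fan et al. [8] give upper bounds in the noiseless case. Liu [14] shows that reshuffling matches or improves the standard sublinear guarantee of SGD for smooth convex losses. Theorem 1 shows that no method extends this to the linear rate (1).

The closest earlier separation is due to Koren et al. [11], who show that without-replacement SGD can be polynomially slower on *nonsmooth* convex losses. Their losses record the examples used so far in the iterate, a device related to those of [1, 20]. We borrow this idea, along with the use of nearly orthogonal vectors to keep the dimension small [9, 20]. Those constructions rely on knowing the update rule. Our losses must be smooth, and must make the record unavoidable for a method that tries to erase it.

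Oracle lower bounds for finite sums [2, 10, 23] apply to both sampling schemes alike. For general strongly convex sums, Arjevani and Shamir [2] suggest that the schemes should differ by at most logarithmic factors. Hannah et al. [10] obtain the complexity $n+n\log(1/\varepsilon)/\log(1+n/\kappa)$ for general sums with $n\ge\kappa$. For $n\le\kappa^2$, Theorem 1 has the same form, so giving up replacement costs as much as giving up noiselessness.

Our random rotations, thresholds and gated chains follow [3, 23]. The reduction to linear spans in Lemma 3 is in the spirit of [5].

## 2 Constructing a Hard Problem for One Pass

We first describe the idea. Write $u$ for the error at a query point and $\mu$ for the strong convexity parameter. The gradient of loss $j$ will contain a useful part of order $\mu u$, and a *marker* of size $\sqrt\mu\,\|u\|$ in a new direction labeled by $j$. The marker is much larger than the useful part. To make progress, a method must therefore combine many gradients, and its error then carries the markers of many examples.

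Once about $\mu n$ examples are visible in the error, the gradient also acquires a component along a *trap* direction labeled by those examples. They alone supply essentially all the curvature along the trap, which is enough to make the average $\mu$-strongly convex. Sampling with replacement meets one of them again after about $1/\mu$ steps. Without replacement, none returns until the next pass.

### 2.1 The Loss Functions

Fix $n\ge2$, $\mu\in[1/n,1]$, and a bound $Q$ on the number of points a method may try. Define, in order,

$$m=\lceil\mu n\rceil,\qquad b=27\sqrt\mu,\qquad k=\lceil3mb^2\rceil,\qquad Z^2=1+nb^2(1+b^2)^m,$$

$$\theta=\frac1{2n^2Z^2},\qquad \beta=\frac{c\mu\theta^2}{n^3},\qquad Y=Z+\frac{3(n+1)Z}{\beta},\qquad \delta=\frac1{2Y},\qquad \nu=\frac{\mu\delta^2}4,$$

$$J=(n+1)^k+n(n+1),\qquad \tau=\frac{c\sqrt{\mu\nu}\,\delta}{JY},\qquad \eta=\frac{c\nu\tau^2}{J}.$$

Here $\delta$ is the accuracy that one pass will fail to reach. Since $mb^2\le729(1+\mu^2n)$,

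$$\log\frac1{\nu\delta}\le C(\log n+\mu^2n)\qquad\text{and}\qquad J,\ \frac1\eta\le n^{C(1+\mu^2n)}. \tag{2}$$

Our space $\mathbb R^D$ is the orthogonal sum of two parts.

- The first has an orthonormal basis of *markers* $e_S$, one for each $S\subseteq[n]$ with $|S|\le k$.
- The second has dimension $\lceil C(Q+n)/\eta^2\rceil$. It contains unit vectors $v_T$, the *traps*, one for each $T\subseteq[n]$ with $|T|>m$. Their pairwise inner products are at most $\eta$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

We call markers and traps *atoms*. The minimizer will be $e_\emptyset$.

Let $s(t)=\operatorname{sign}(t)\max(|t|-\tau,0)$. For $x\in\mathbb R^D$, write

$$u=x-e_\emptyset=(a,y),\qquad y_T=\langle y,v_T\rangle,\qquad h=\sum_S s(a_S)\,e_S .$$

When $h\ne0$, the share of $h$ that involves example $i$ is $r_i=\sum_{S\ni i}h_S^2/\|h\|^2$. For $\ell\in\{0,\dots,n\}$ and any $S\subseteq[n]$, set

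$$\Phi_{\ell,S}(h)=\prod_{i\in S}\varphi\Big(\frac{r_i}\theta-2\ell-1\Big)\prod_{i\notin S}\varphi\Big(2\ell+1-\frac{r_i}\theta\Big),$$

and put $\Phi_{\ell,S}(0)=0$. Call $(\ell,S)$ *active* if $\Phi_{\ell,S}(h)\neq0$. This forces $S=\{i:r_i>(2\ell+1)\theta\}$, so at most $n+1$ pairs are active at any point.

Define $g_j=B_j+W_j+H_j+P_j$, where

$$B_j=\frac{\mu+\nu}2\|u\|^2+\frac12\sum_{|T|>m}\big(\mathbf 1[j\in T]-\mu\big)\,s(y_T)^2,$$

$$W_j=\frac12\Big(N_j+\frac{a_{\{j\}}}2\Big)^2,\qquad N_j=\big(a_{\{j\}}^2+\mu\|h\|^2+\nu\|u\|^2\big)^{1/2},$$

$$H_j=\frac12\sum_{S\not\ni j,\ 1\le|S|<k}s\big(\sqrt\mu\,a_S+a_{S+j}\big)^2,$$

$$P_j=\beta\sum_{\ell=0}^n\ \sum_{S\not\ni j,\ |S|\ge m}\Phi_{\ell,S}(h)\,\frac{\|h\|^3\,y_{S+j}}{\|h\|^2+y_{S+j}^2},$$

with $P_j=0$ when $h=0$. The term $B_j$ supplies curvature, $W_j$ writes the marker of example $j$, $H_j$ appends $j$ to existing labels, and $P_j$ sets the traps.

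Finally, we make distant queries uninformative. Let $q(x)=20\|x\|^2-30$. Let $\chi(t)$ equal $0$ for $t\le-10$, equal $(t+10)^2/40$ for $|t|\le10$, and equal $t$ for $t\ge10$. Put

$$\bar g_j(x)=\begin{cases}g_j(x)+\chi\big(q(x)-g_j(x)\big)&\text{if }\|x\|<4,\\ q(x)&\text{otherwise.}\end{cases}$$

**Lemma 1.** *Each $\bar g_j$ is $C$-smooth, $(\nu/2)$-strongly convex, and minimized at $e_\emptyset$. The average of the $\bar g_j$ is $(\mu/2)$-strongly convex.*

The three lemmas of this section are proved in Appendices A–C.

### 2.2 A Lower Bound for Methods that Stay in a Span

Call a subspace $\Xi$ *generic* if $|\langle\xi,e\rangle|\le\eta\|\xi\|$ for all $\xi\in\Xi$ and all atoms $e$. It will stand for the directions that a method tries without guidance from a gradient.

**Lemma 2** (One Pass Does Not Span the Minimizer)**.** *Let $V_0=\Xi$ be generic, and let $j_1,\dots,j_t$ be distinct. Suppose that $x_i\in V_{i-1}$ and $V_i=V_{i-1}+\operatorname{span}\{\nabla\bar g_{j_i}(x_i)\}$ for each $i$. Then every point of $V_t$ is at distance at least $\delta$ from $e_\emptyset$.*

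This is the central step. The proof maintains a linear functional of small norm that equals $1$ at $e_\emptyset$ and vanishes on every gradient seen so far, modulo $\Xi$. Since $j$ has not been used before, its gradient contains atoms on which the functional is not yet defined. We choose its values there to cancel the rest of the gradient.

If fewer than $m$ examples are visible in the query, we can do this with small values on markers. Otherwise we use a trap. That takes a large value, but later gradients in the pass barely respond to traps, so the large values do not compound.

### 2.3 A Lower Bound for Arbitrary Methods

A random rotation removes the span assumption.

**Lemma 3.** *Let $O$ be a uniformly random orthogonal matrix. Consider any randomized procedure that names at most $Q$ points in sequence. At each point it may ask for the value and gradient of $x\mapsto\bar g_j(Ox)$ for one $j$, but never for the same $j$ twice. With probability at least $1-1/(100Q)$, all its points are at distance at least $\delta$ from $O^Te_\emptyset$.*

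## 3 A Hard Problem for Many Passes

Lemma 3 says nothing about a second pass. To handle $K$ passes, we use $K$ copies of the problem at geometrically shrinking scales, and hide each copy until the previous one has been solved.

Take $Q=Kn+1$ and $\gamma=c\nu\delta$. Let $O_1,\dots,O_K$ be independent uniformly random orthogonal matrices, and let $x_i^*=O_i^Te_\emptyset$. Write a point of $\mathbb R^{KD}$ as $w=(x_1,\gamma x_2,\dots,\gamma^{K-1}x_K)$. Define the gates

$$\Gamma_1=1,\qquad \Gamma_{i+1}=\varphi\Big(2-\frac{2\|x_i-x_i^*\|^2}{\delta^2}\Big),$$

and the losses

$$f_j(w)=\sum_{i=1}^K\gamma^{2(i-1)}\Big[(1-\Gamma_i)\,q(x_i)+\Gamma_i\,\bar g_j(O_ix_i)\Big]. \tag{3}$$

**Lemma 4.** *The losses (3) are convex and $L_0$-smooth for an absolute constant $L_0\ge1$. Their average is $(\mu/4)$-strongly convex, and they share the minimizer $w^*=(x_1^*,\dots,\gamma^{K-1}x_K^*)$. Every $K$-pass method has $\|\hat w-w^*\|\ge\delta\gamma^{K-1}$ with probability at least $0.99$.*

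By (2), each pass gains at most $C(\log n+\mu^2n)$ in the exponent. Theorem 1 follows by rescaling and by padding with zero losses, which replaces $\log n$ with $\log(1+n/\kappa)$. Appendix D gives both proofs.

With-replacement SGD is itself a method with many short passes, since it repeats an index after about $\sqrt n$ steps. At $n=\kappa^2$, it gains a constant factor in each such pass. Theorem 1 says that it needs this many passes, up to a factor of $\log n$.

## 4 Random Reshuffling is Optimal Among Without-Replacement Methods

The lower bound is attained by the simplest method available.

**Theorem 2** (Matching Upper Bound)**.** *On every noiseless $(n,\kappa)$-problem, $K$ epochs of SGD with random reshuffling, started at $0$ with step size $1$, give*

$$\mathbf E\|\hat w-w^*\|^2\le\exp\big(-K\rho(n,\kappa)/10\big).$$

Its ingredients are known. The term $n/\kappa^2$ comes from the first $n/(2\kappa)$ steps of an epoch, during which the unused examples still have a strongly convex sum. Sherman et al. [21] work with the same window. The logarithmic term comes from a stability argument of the kind used in [14, 21]. For averaged iterates with restarts, it follows from [14] once $n/\kappa$ exceeds a constant. Appendix E gives a short proof for the last iterate.

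Together, Theorems 1 and 2 show that reaching a small error $\varepsilon$ takes $\Theta(1+\log(1/\varepsilon)/\rho(n,\kappa))$ passes in the worst case. No choice of order, and no form of acceleration or variance reduction, improves on reshuffled SGD by more than a constant factor.

## 5 Taking Dimension into Account

The dimension in Theorem 1 grows exponentially with $n/\kappa^2$. We now show that this is unavoidable.

The hard problem relies on the iterate carrying a record of the examples already used. If the dimension is small enough, a little noise erases any such record. Noise plays a similar role in adaptive data analysis [7].

Let $n_0=\lceil n/(2\kappa)\rceil$ and $\vartheta=\exp(-n_0/(2\kappa))$. The following method is *perturbed reshuffling*.

1. Start at $0$. In each epoch, draw a random permutation and cut it into $\lfloor n/n_0\rfloor$ blocks of length $n_0$, discarding the remainder.
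2. Run SGD with step size $1$ through each block.
3. After the $i$th block, counted across epochs, add independent $\mathcal N(0,\vartheta^{i/2}I/d)$ noise.

**Theorem 3** (Recovering the With-Replacement Rate)**.** *Suppose that $n\ge16\kappa^2\log(200\kappa K\sqrt d)$. On every noiseless $(n,\kappa)$-problem in dimension $d$, $K$ epochs of perturbed reshuffling give, with probability at least $0.99$,*

$$\|\hat w-w^*\|^2\le200\exp\big(-Kn/(8\kappa)\big).$$

The proof is in Appendix F. So a gap larger than a constant factor requires $d\ge\exp(n/(8\kappa^2))/(200\kappa K)^2$.

The threshold $n\approx\kappa^2$ is the birthday threshold. With-replacement SGD needs about $\kappa$ steps to halve its error, and those steps are likely to contain a repeat exactly when $n\lesssim\kappa^2$.

## 6 Conclusion

We determined the optimal rate of without-replacement first-order optimization for noiseless smooth problems with a strongly convex average and $n\ge\kappa$. It can be polynomially worse than the rate of plain with-replacement SGD. The advantage of revisiting examples, which De Sa observed for one update rule, therefore holds against all of them. Any general explanation of why shuffling works well on noiseless tasks must use more than smoothness and conditioning.

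Our hard losses are not quadratic, and our model allows one query per visit to an example. The proof does not settle what happens with several consecutive queries per visit, or with a moderate Lipschitz bound on the Hessians. We have not optimized the constants.

## Broader Impact

These are worst-case results about artificial losses. They limit what can be proved about shuffling, and they are not evidence that it performs poorly on ordinary data.

# A Proof of Lemma 1

We first study $g_j$ on the ball $\|x\|<5$, where $\|u\|\le6$. Each summand of $g_j$ has a Lipschitz gradient. This is clear for $B_j$ and $H_j$, and we check it below for $P_j$ and $W_j$. It therefore suffices to bound Hessians almost everywhere. Fix a direction $u'=(a',y')$.

**Few traps matter at any point.** By Gershgorin's theorem and the choice of $\eta$, any family $\mathcal T$ of at most $74/\tau^2+n+1$ traps satisfies

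$$\sum_{T\in\mathcal T}\langle y',v_T\rangle^2\le(1+\nu/2)\|y'\|^2. \tag{4}$$

Call $T$ *excited* if $|y_T|\ge\tau$. With $y'=y$, the right side of (4) is at most $72$. So fewer than $\lceil73/\tau^2\rceil$ traps are excited.

**The term $P_j$.** Let $\omega(h,t)=\|h\|^3t/(\|h\|^2+t^2)$. For $h\ne0$, differentiation gives

$$|\omega|\le\|h\|^2/2,\qquad\|\nabla\omega\|\le C\|h\|,\qquad\|\nabla^2\omega\|\le C .$$

We also have $\|\nabla r_i\|\le C/\|h\|$ and $\|\nabla^2r_i\|\le C/\|h\|^2$, so

$$\|\nabla\Phi_{\ell,S}\|\le\frac{Cn}{\theta\|h\|},\qquad\|\nabla^2\Phi_{\ell,S}\|\le\frac{Cn^2}{\theta^2\|h\|^2}.$$

Hence $G(h,t)=\beta\,\Phi_{\ell,S}(h)\,\omega(h,t)$ has Hessian norm at most $C\beta n^2/\theta^2\le\mu/(4(n+1))$ where $h\neq0$. As $h\to0$, its value vanishes quadratically and its gradient vanishes linearly. So $G$ is $\mu/(4(n+1))$-smooth everywhere.

Since $G$ is even in each coordinate of $h$, its partial derivative in that coordinate vanishes where the coordinate does. It follows that $(a,t)\mapsto G(s(a),t)$ is continuously differentiable, with gradient $(\nabla G)(s(a),t)$. It has the same smoothness constant, because $s$ is $1$-Lipschitz.

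This gradient vanishes wherever $(\ell,S)$ is inactive, since $\Phi_{\ell,S}\ge0$. A Lipschitz map has zero derivative almost everywhere on its zero set, so only active pairs contribute to the Hessian. Let $\mathcal O$ be the family of sets $S+j$ arising from active terms of $P_j$. Then $P_j$ is $(\mu/4)$-smooth, and

$$\big|\nabla^2P_j[u',u']\big|\le\frac\mu4\Big(\|a'\|^2+\sum_{T\in\mathcal O}\langle y',v_T\rangle^2\Big). \tag{5}$$

**The terms $H_j$ and $W_j$.** The function $H_j$ is convex. It is $2$-smooth because the vectors $\sqrt\mu\,e_S+e_{S+j}$ appearing in it are orthogonal.

The function $N_j$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. Thus $M=N_j+a_{\{j\}}/2$ is convex and lies between $N_j/2$ and $3N_j/2$. So $W_j=M^2/2$ is convex. Away from $u=0$,

$$\nabla N_j\nabla N_j^T+N_j\nabla^2N_j=\nabla^2(N_j^2/2)\preceq3I .$$

Both terms on the left are positive semidefinite. Therefore

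$$\nabla^2W_j=\nabla M\nabla M^T+M\nabla^2N_j\preceq\big((\sqrt3+\tfrac12)^2+\tfrac92\big)I\preceq10I .$$

The gradient of $W_j$ tends to $0$ at $u=0$, so $W_j$ is $10$-smooth.

**Combining the terms.** The negative part of $\nabla^2B_j$ comes from excited sets that do not contain $j$. Every set in $\mathcal O$ does contain $j$, so these two families are disjoint. Applying (4) to their union and using (5),

$$\nabla^2(B_j+P_j)[u',u']\ge(\mu+\nu)\|u'\|^2-\frac\mu4\|a'\|^2-\mu\Big(1+\frac\nu2\Big)\|y'\|^2\ge\frac\nu2\|u'\|^2 .$$

By (4), $\nabla^2B_j\preceq4I$. So $g_j$ is $(\nu/2)$-strongly convex and $20$-smooth on the ball.

In the average of the $B_j$, the coefficient of $s(y_T)^2/2$ is $|T|/n-\mu\ge0$. Since each $P_j$ is $(\mu/4)$-smooth, the average of the $g_j$ is $(\mu/2)$-strongly convex on the ball. All four terms vanish at $u=0$, as do their gradients.

**Extending beyond the ball.** On the ball, $0\le g_j(x)\le10(\|x\|+1)^2$. So $q-g_j\ge10$ for $4\le\|x\|<5$, and the two formulas for $\bar g_j$ agree there. The function $q-g_j$ is convex, and $\chi$ is convex and nondecreasing. So adding $\chi(q-g_j)$ preserves both strong convexity bounds.

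The added term is $C$-smooth, because $\nabla(q-g_j)$, $\nabla^2(q-g_j)$, $\chi'$ and $\chi''$ are bounded by absolute constants. At $e_\emptyset$ we have $q-g_j=-10$, so $\nabla\bar g_j(e_\emptyset)=0$. $\square$

# B Proof of Lemma 2

### B.1 The Invariant

Let $I$ be the set of indices used so far, and let $V$ be the current subspace. We maintain a set $\mathcal A$ of *known* atoms. It contains all markers $e_S$ with $S\subseteq I$, together with at most $(n+1)|I|$ traps $v_T$, each having $T\subseteq I$. Thus $|\mathcal A|\le J$. The known atoms are linearly independent, since $J\eta\le1/4$.

We also maintain a linear functional $z$ on $\operatorname{span}\mathcal A$ such that

1. $z(e_\emptyset)=1$ and $V\subseteq\Xi+\ker z$;
2. $|z(e_S)|\le b^{|S|}$ for each known marker, and $\sum_S z(e_S)^2\le1+|I|\,b^2(1+b^2)^m$;
3. $|z(v_T)|\le3Z/\beta$ for each known trap.

These hold initially with $\mathcal A=\{e_\emptyset\}$. They imply that the values of $z$ on markers have Euclidean norm at most $Z$, and that its values on all known atoms have norm at most $Y$.

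Let $x\in V$. By property 1,

$$u=x-e_\emptyset=\xi+\bar u,\qquad\xi\in\Xi,\qquad\bar u=\sum_{e\in\mathcal A}\alpha_e\,e,\qquad z(\bar u)=-1 .$$

Near-orthogonality gives

$$\|u\|^2\ge(1-2J\eta)\big(\|\alpha\|^2+\|\xi\|^2\big)\ge\tfrac14\big(\|\alpha\|^2+\|\xi\|^2\big). \tag{6}$$

By Cauchy–Schwarz, $\|\alpha\|\ge1/Y$, so $\|u\|\ge\delta$. The invariant therefore implies the lemma.

It remains to preserve the invariant when an index $j\notin I$ is queried at $x\in V$. The vector $\nabla\bar g_j(x)$ is a multiple of $x$ if $\|x\|\ge4$. In that case we add the new markers and extend $z$ by zero. Otherwise it lies in the span of $x$ and $\nabla g_j(x)$, so it suffices to place $\nabla g_j(x)$ in $\Xi+\ker z$.

### B.2 Computing the Gradient

Suppose that $\|x\|<4$. By (6), $\|\alpha\|\le10$ and $\|\xi\|\le10$. Set $\alpha_e=0$ for unknown atoms. Then every atom $e$ satisfies

$$|\langle u,e\rangle-\alpha_e|\le20J\eta\le\tau/2. \tag{7}$$

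In particular, $h$ is supported on sets $S\subseteq I$, and $s(y_T)=0$ for every unknown trap. Every active pair $(\ell,S)$ has $S\subseteq I$, since $r_i=0$ for $i\notin I$.

Add to $\mathcal A$ the markers $e_{S+j}$ with $S\subseteq I$ and $|S|<k$. Add also the at most $n+1$ traps $v_{S+j}$ from active terms of $P_j$. All of these atoms are new, because their labels contain $j$.

Write $p\simeq p'$ if $p-p'$ is a vector of $\Xi$ plus a combination of atoms of the enlarged $\mathcal A$ whose coefficients are each $O(\tau)$. We compute the four gradients up to this relation.

For $B_j$, only previously known traps contribute to the sum, and none of their labels contains $j$. By (7), $\alpha_{e_S}=h_S+O(\tau)$ and $\alpha_{v_T}=s(y_T)+O(\tau)$. The trap part of $\mu\bar u$ therefore cancels, leaving

$$\nabla B_j\simeq\mu h+\nu\bar u .$$

For $W_j$, write $N=N_j$ and note that $N\ge\sqrt\nu\,\delta$. We have

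$$\nabla W_j=\Big(1+\frac{a_{\{j\}}}{2N}\Big)\big(a_{\{j\}}e_{\{j\}}+\mu h+\nu\bar u+\nu\xi\big)+\Big(\frac N2+\frac{a_{\{j\}}}4\Big)e_{\{j\}} .$$

Here $|a_{\{j\}}|\le\tau/2$. Each of $|a_{\{j\}}|$, $\mu\|h\|$ and $\nu\|\alpha\|$ is at most $2N$. So

$$\nabla W_j\simeq\mu h+\nu\bar u+\frac N2e_{\{j\}} .$$

For $H_j$, the terms with $S\not\subseteq I$ have zero gradient by (7). The others give

$$\nabla H_j\simeq\sum_{S\subseteq I,\ 1\le|S|<k}h_S\big(\mu e_S+\sqrt\mu\,e_{S+j}\big).$$

For $P_j$, recall from Appendix A that only active terms contribute, and that their marker components are supported where $h$ is. Each active term has $|y_{S+j}|\le\tau/2$. Replacing these values by $0$ changes each coefficient of the gradient by $O(\tau)$ in total, by the smoothness of $G$. So

$$\nabla P_j\simeq\beta\|h\|\sum_{(\ell,S)\text{ active},\ |S|\ge m}\Phi_{\ell,S}(h)\,v_{S+j}.$$

Adding these up, $\nabla g_j(x)\in\Xi+p$, where

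$$p=p^\circ+2\nu\bar u+\Big(\frac N2+O(\tau)\Big)e_{\{j\}}+\mathrm{err}, \tag{8}$$

$$p^\circ=2\mu h+\sum_{S\subseteq I,\ 1\le|S|<k}h_S\big(\mu e_S+\sqrt\mu\,e_{S+j}\big)+\beta\|h\|\sum_{(\ell,S)\text{ active},\ |S|\ge m}\Phi_{\ell,S}(h)\,v_{S+j}.$$

The vector $\mathrm{err}$ has coefficients $O(\tau)$. None of $p^\circ$, $\bar u$ and $\mathrm{err}$ involves the atom $e_{\{j\}}$.

### B.3 Extending the Functional

We first define $z$ on the new atoms other than $e_{\{j\}}$, in such a way that

$$|z(p^\circ)|\le7\mu\|h\|. \tag{9}$$

New values that we do not specify are $0$. If $h=0$, then $p^\circ=0$ and (9) holds.

Suppose that $h\neq0$. One of the $n+1$ disjoint open intervals $(2\ell\theta,(2\ell+2)\theta)$ contains none of $r_1,\dots,r_n$. For that $\ell$, let $A=\{i:r_i\ge(2\ell+2)\theta\}$, which is a subset of $I$. Then $\Phi_{\ell,A}(h)=1$, and

$$\sum_{S\not\subseteq A}h_S^2\le\|h\|^2\sum_{i\notin A}r_i\le2n^2\theta\|h\|^2=\frac{\|h\|^2}{Z^2}. \tag{10}$$

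*Case $|A|\ge m$.* The old markers contribute at most $3\mu\|h\|Z$ to $|z(p^\circ)|$. The coefficient of $v_{A+j}$ in $p^\circ$ is at least $\beta\|h\|$. So some value with $|z(v_{A+j})|\le3Z/\beta$ makes $z(p^\circ)=0$.

*Case $|A|<m$.* For each $S\subseteq A$ with $1\le|S|<k$, set

$$z(e_{S+j})=-3\sqrt\mu\,z(e_S).$$

This cancels the contribution of $h_S$, and $|z(e_{S+j})|\le b^{|S|+1}$. Three groups of terms remain.

- The set $S=\emptyset$ contributes at most $2\mu\|h\|$.
- The sets $S\subseteq A$ of size $k$ contribute at most $2\mu\|h\|$, because their squared values under $z$ sum to at most $\binom mkb^{2k}\le(3mb^2/k)^k\le1$.
- The sets $S\not\subseteq A$ contribute at most $3\mu\|h\|$, by (10) and Cauchy–Schwarz.

This proves (9) in all cases.

Now use $N\ge\sqrt\mu\|h\|$, $N\ge\sqrt\nu\,\delta$ and $z(\bar u)=-1$ to get

$$|z(p^\circ)|\le7\sqrt\mu\,N,\qquad|2\nu z(\bar u)|=\sqrt{\mu\nu}\,\delta\le\sqrt\mu\,N,\qquad|z(\mathrm{err})|\le C\tau\sqrt J\,Y\le\sqrt\mu\,N .$$

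The coefficient of $e_{\{j\}}$ in (8) is at least $N/3$. So some value with $|z(e_{\{j\}})|\le27\sqrt\mu=b$ makes $z(p)=0$, which restores property 1.

In the second case, the squares of the new marker values sum to at most $b^2\sum_{S\subseteq A}b^{2|S|}\le b^2(1+b^2)^m$. Otherwise they sum to at most $b^2$. So properties 2 and 3 hold as well. $\square$

# C Proof of Lemma 3

Fix the procedure's internal randomness. We sample $O$ gradually. Let $X$ be the span of the points named and the gradients received so far. At each stage we have sampled only the restriction of $O$ to $X$. By invariance of Haar measure, the rest of $O$ is conditionally a uniform isometry from $X^\perp$ to $(OX)^\perp$.

Let $\xi_1,\dots,\xi_Q$ be independent standard Gaussian vectors, and let $\Xi$ be their span. When the $i$th point $x$ is named, its component in $X^\perp$ must be sent to a uniformly random direction of $(OX)^\perp$. We generate that direction by projecting $\xi_i$ onto $(OX)^\perp$. Thus

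$$Ox\in OX+\operatorname{span}\{\xi_i\}.$$

Add $x$ to $X$. If a query is made, $\bar g_j(Ox)$ and $\nabla\bar g_j(Ox)$ are now determined. We sample the answer $O^T\nabla\bar g_j(Ox)$ from its conditional law and add it to $X$. This enlarges $OX$ only by $\nabla\bar g_j(Ox)$.

By induction, each $Ox$ lies in the sum of $\Xi$ and the span of the earlier vectors $\nabla\bar g_j(Ox')$. If $\Xi$ is generic, Lemma 2 gives $\|Ox-e_\emptyset\|\ge\delta$ for every named point.

The subspace $\Xi$ is uniformly random of dimension $Q$. By concentration on the sphere [22, Chapter 5], the projection of a fixed unit vector onto $\Xi$ has norm above $\sqrt{Q/D}+t$ with probability at most $2\exp(-Dt^2/C)$. Take $t=\eta/2$ and a union bound over the at most $2^{n+1}$ atoms. If the constant in $D\ge C(Q+n)/\eta^2$ is large enough, then $\Xi$ is generic with probability at least $1-1/(100Q)$. $\square$

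# D Proof of Theorem 1

### D.1 Proof of Lemma 4

The function $\bar g_j-q$ is $C$-smooth and vanishes outside the ball of radius $4$. So it and its gradient are bounded by $C$. The first and second derivatives of $\Gamma_{i+1}$ with respect to $x_i$ are bounded by $C/\delta$ and $C/\delta^2$.

The Hessian of (3) with respect to $w$ is the sum of two matrices. The first is block diagonal, with blocks

$$40(1-\Gamma_i)I+\Gamma_i\,O_i^T\,\nabla^2\bar g_j(O_ix_i)\,O_i .$$

The second collects the terms in which a gate is differentiated. It is block tridiagonal, with norm at most

$$C\Big(\frac\gamma\delta+\frac{\gamma^2}{\delta^2}\Big)\le\frac\nu2\le\frac\mu4 .$$

Lemma 1 now gives convexity, smoothness, and strong convexity of the average. Near $w^*$ all gates equal $1$, so $\nabla f_j(w^*)=0$.

For the lower bound, consider a modified experiment. During pass $t$, answer queries using (3) with $\Gamma_i$ replaced by $0$ for every $i>t$. We may assume that the method obeys Definition 2 whatever answers it receives.

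Fix $i$, and condition on all rotations other than $O_i$. In the modified experiment, answers before pass $i$ do not depend on $O_i$. Each answer in pass $i$ can be computed from one query to $x\mapsto\bar g_j(O_ix)$, and these queries use distinct indices $j$.

So Lemma 3 applies to the blocks $x_i$ of all queries in passes $1,\dots,i$. For $i=K$ we include the block $x_K$ of the output as well. With probability at least $1-1/(100Q)$, all these points satisfy $\|x_i-x_i^*\|\ge\delta$. By a union bound, this holds for every $i$ with probability at least $0.99$.

On that event, every query in pass $t$ has $\Gamma_{i+1}=0$ and $\nabla\Gamma_{i+1}=0$ for all $i\ge t$. The modified answers are then the true answers, so the two experiments coincide. The last block of the output gives $\|\hat w-w^*\|\ge\delta\gamma^{K-1}$. $\square$

### D.2 Rescaling and Padding

Let $n\ge\kappa\ge4L_0$, and set

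$$\lambda=\frac{4L_0n}\kappa,\qquad n'=\min\big(n,\lceil\lambda^2\rceil\big),\qquad\mu=\frac\lambda{n'}.$$

Then $4\le\lambda\le n'$, so $\mu\in[1/n',1]$.

Take the losses (3) with parameters $(n',\mu)$. Their minimizer has a deterministic norm $R\in[1,2]$. Replace each $f_j(w)$ by $f_j(Rw)/(L_0R^2)$, and append $n-n'$ zero functions. The resulting losses are convex and $1$-smooth, and their common minimizer has norm $1$. Their average has strong convexity parameter at least $n'\mu/(4L_0n)=1/\kappa$.

Queries to the zero functions carry no information. So Lemma 4 gives error at least $\delta\gamma^{K-1}/2\ge\gamma^K$, with probability at least $0.99$. We have

$$n'\le(2n/\kappa)^C\qquad\text{and}\qquad\mu^2n'=\frac{\lambda^2}{n'}\le C\Big(1+\frac n{\kappa^2}\Big).$$

By (2) and $\rho\ge\log2$, it follows that $\log(1/\gamma)\le C\rho(n,\kappa)$. The dimension is $KD$, where $D\le J+CKn'/\eta^2$. By (2) again, this is at most $K^2(2n/\kappa)^{C(1+n/\kappa^2)}$. $\square$

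# E Proof of Theorem 2

Translate so that $w^*=0$ and $f_j(0)=0$. For a convex $1$-smooth function, the gradient step is nonexpansive, and

$$\|\nabla f_j(w)\|^2\le2f_j(w)\le\|w\|^2,\qquad\langle\nabla f_j(w),w\rangle\ge f_j(w)+\tfrac12\|\nabla f_j(w)\|^2 .$$

These standard inequalities and smoothness give

$$\|w-\nabla f_j(w)\|^2\le\|w\|^2-2f_j(w), \tag{11}$$

$$f_j(w)\le2f_j(w')+\|w-w'\|^2. \tag{12}$$

Averaging (11) over $j$ and using $F(w)\ge\|w\|^2/(2\kappa)$ proves (1).

Consider one epoch, with a uniform permutation $\sigma$, a fixed starting point $w_0$, and iterates $w_1,\dots,w_n$. By (11), $\|w_t\|$ is nonincreasing.

**The start of the epoch.** If $t\le n/(2\kappa)$, the losses not yet used after $t$ steps sum to at least

$$nF(w_t)-\frac t2\|w_t\|^2\ge\frac n{4\kappa}\|w_t\|^2 .$$

By (11), the next step multiplies the expected squared norm by at most $1-1/(2\kappa)$. With $n_0$ and $\vartheta$ as in Section 5,

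$$\mathbf E\|w_n\|^2\le\mathbf E\|w_{n_0}\|^2\le\vartheta\|w_0\|^2\le\exp\big(-n/(4\kappa^2)\big)\|w_0\|^2. \tag{13}$$

**The whole epoch.** Let $\Delta_t=\mathbf Ef_{\sigma(t)}(w_{t-1})$. By (11),

$$2\sum_{t=1}^n\Delta_t\le\|w_0\|^2-\mathbf E\|w_n\|^2 .$$

For $i>t$, symmetry gives $\mathbf Ef_{\sigma(i)}(w_t)=\Delta_{t+1}$.

For $i\le t$, let $w'$ be the result of the first $t$ steps with step $i$ omitted. By symmetry, $\mathbf Ef_{\sigma(i)}(w')=\Delta_t$. By nonexpansiveness,

$$\|w_t-w'\|^2\le\|\nabla f_{\sigma(i)}(w_{i-1})\|^2\le2f_{\sigma(i)}(w_{i-1}).$$

So (12) gives $\mathbf Ef_{\sigma(i)}(w_t)\le2\Delta_t+2\Delta_i$. Summing over all $i,t\in[n]$,

$$\frac{n^2}{2\kappa}\mathbf E\|w_n\|^2\le\sum_{t=1}^nn\,\mathbf EF(w_t)\le5n\sum_{t=1}^n\Delta_t\le\frac{5n}2\big(\|w_0\|^2-\mathbf E\|w_n\|^2\big).$$

Hence

$$\mathbf E\|w_n\|^2\le\frac{\|w_0\|^2}{1+n/(5\kappa)}\le\frac{\|w_0\|^2}{(1+n/\kappa)^{1/5}} .$$

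The smaller of this bound and (13) is at most $\exp(-\rho/10)\|w_0\|^2$. Iterating over $K$ independent epochs proves the theorem. $\square$

# F Proof of Theorem 3

There are $M=K\lfloor n/n_0\rfloor\le2\kappa K$ blocks, and $Mn_0\ge Kn/2$. Compare the method with an ideal process that uses the same permutations, but resets its iterate to $w^*$ just before each addition of noise.

In the ideal process, block $i$ starts from a point that is independent of the permutations and has expected squared error $\vartheta^{(i-1)/2}$. The block itself is a uniformly random sequence of $n_0$ distinct indices. By (13), its endpoint $\tilde w_i$ satisfies

$$\mathbf E\|\tilde w_i-w^*\|^2\le\vartheta^{(i+1)/2}.$$

Two Gaussians with covariance $\varsigma^2I$ and means at distance $r$ are within total variation distance $r/(2\varsigma)$. Condition on the permutations. As long as the two processes agree, couple them maximally at each addition of noise. The probability that they first differ after block $i$ is at most

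$$\frac{\sqrt d\ \mathbf E\|\tilde w_i-w^*\|}{2\vartheta^{i/4}}\le\frac{\sqrt d\,\vartheta^{1/4}}2 .$$

So the probability that they ever differ is at most $\kappa K\sqrt d\,\exp(-n/(16\kappa^2))\le1/200$.

The ideal output has expected squared error $\vartheta^{M/2}\le\exp(-Kn/(8\kappa))$. By Markov's inequality, its squared error exceeds $200$ times this bound with probability at most $1/200$. Adding the two failure probabilities completes the proof. $\square$
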